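\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lp}{\lesssim_{\mathrm p}}
\newcommand{\ap}{\asymp_{\mathrm p}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\KM}{\mathsf S}
\allowdisplaybreaks

\title{Instance-optimal energy distance and kernel tests\\ under unknown and unequal right censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing the equality of two lifetime distributions from right censored samples, with their difference measured by energy distance or by a kernel mean embedding. Matabuena and Madrid Padilla proposed tests of this type and studied their consistency against fixed continuous alternatives. We determine how large the difference has to be in order to be detected. For every bounded kernel, every lifetime distribution, every pair of censoring distributions and all sample sizes, we give an explicit radius. One test, which knows none of the distributions, keeps its level in finite samples and detects every alternative beyond a constant multiple of this radius. At a smaller multiple no test succeeds, even if it knows the null and censoring distributions. The constants depend only on the error probabilities. Consistency against all identifiable alternatives follows without moment, continuity or support conditions.
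\end{abstract}

\section{Introduction}

Deciding whether two treatments lead to the same survival curve is a basic task in clinical research. The usual tool is the log-rank test, which is efficient under proportional hazards \citep{schoenfeld} but may miss delayed effects and crossing curves. This has motivated omnibus tests, which are meant to detect a difference of any shape.

\citet{mmp} built omnibus tests by inserting Kaplan--Meier weights into the energy distance \citep{szekely} and the maximum mean discrepancy, or MMD \citep{gretton}. Their main theorem states that these tests are consistent against all fixed alternatives. It assumes continuous distributions, second moments and a condition on the supports, and it gives no rate. Their permutation calibration is exact when both groups have the same censoring distribution.

Several authors have since gone further. \citet{fr20} found the limit laws of Kaplan--Meier $V$- and $U$-statistics under integrability conditions. \citet{fr21} and \citet{mmv} gave omnibus tests with asymptotic level under unequal censoring. The test martingales of \citet{deroos} are valid in finite samples and consistent under regularity conditions. \citet{hung}, in work on privacy, obtained worst-case separation rates for cumulative hazards in the supremum norm, up to logarithmic factors. None of these works determines the smallest energy distance or MMD that can be detected under censoring.

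More is known for uncensored data. The worst-case separation in MMD is of order $n^{-1/2}$ \citep{kimschrab}. The result closest to ours is due to \citet{bf}. They bound the separation by a Hilbert--Schmidt norm of the covariance of the features, estimate that norm to calibrate their test, and prove a matching lower bound for Gaussian observations. Censoring changes the problem in three ways. The asymptotic variance may be infinite, the Kaplan--Meier estimator has a bias that cannot be ignored, and the groups are no longer exchangeable under the null hypothesis.

In this paper we solve the censored problem up to constant factors. We do so separately at each null distribution, that is, in the instance-optimal sense of \citet{valiant} and \citet{bw}.

\subsection{Summary of results}

For $j=0,1$ and $i=1,\dots,n_j$, let $T_{j,i}\sim P_j$ be lifetimes and $C_{j,i}\sim Q_j$ censoring times, all independent. We observe $X_{j,i}=T_{j,i}\wedge C_{j,i}$ and $\delta_{j,i}=1\{T_{j,i}\le C_{j,i}\}$, and we test
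\[
H_0:P_0=P_1\qquad\text{versus}\qquad H_A:P_0\ne P_1 .
\]
The four distributions are arbitrary probability measures on $[0,\infty]$. Thus ties, cured patients and different lengths of follow-up are allowed. Our contributions are as follows.

\begin{itemize}
\item We define a radius $r(P)$ in terms of the kernel, a lifetime distribution $P$, the censoring distributions and the sample sizes. We construct a test that has level $\alpha$ for all $Q_0,Q_1$ and all sample sizes. It has power $1-\beta$ whenever the MMD is at least $C_{\alpha,\beta}\min\{r(P_0),r(P_1)\}$ (Theorem \ref{thm:upper}).
\item We prove that $r(P)$ is optimal at every $P$, for every kernel and all censoring distributions, even among tests that know $P$, $Q_0$ and $Q_1$ (Theorem \ref{thm:lower}).
\item We deduce a closed formula for the worst-case rate (Corollary \ref{cor:global}) and consistency against every identifiable alternative (Corollary \ref{cor:cons}). Under equal censoring, a permutation test attains the worst-case rate (Theorem \ref{thm:perm}).
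\end{itemize}

\subsection{Outline}

Section \ref{sec:back} recalls the distances, and Section \ref{sec:method} defines the radius and the tests. The results are stated in Section \ref{sec:theory} and evaluated in two models in Section \ref{sec:ex}. Section \ref{sec:final} discusses their limitations. All proofs are in Appendix \ref{app}.

\section{Background on energy distance}\label{sec:back}

Let $\phi$ be a Borel map from the time axis to a separable real Hilbert space $\mathcal H$, with kernel $K(s,t)=\langle\phi(s),\phi(t)\rangle$. The mean embedding and the MMD are
\[
\mu(P)=\int\phi\,dP,\qquad \gamma(P_0,P_1)=\|\mu(P_0)-\mu(P_1)\| .
\]
For $0<p\le2$ one can choose $\phi$ with $\|\phi(s)-\phi(t)\|^2=|s-t|^p$. Then $2\gamma^2$ is the energy distance of order $p$ \citep{sejdinovic}, so it is enough to study $\gamma$.

Unless we say otherwise, $\phi$ is defined on $[0,\infty]$, bounded and not constant. For the Gaussian and Laplacian kernels we may put $\phi(\infty)=0$. For the energy distance we may use $\phi(t\wedge\tau)$ with a horizon $\tau$. When $p=1$ this gives $\gamma^2=\int_0^\tau(F_0-F_1)^2dt$, where $F_j(t)=P_j([0,t])$. Boundedness is necessary for a finite detection radius. Without it, an undetectably small mass can be moved so as to make $\gamma$ arbitrarily large. Unbounded maps are covered by Corollary \ref{cor:cons}.

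We will use the diameter of the features that remain possible at time $t$,
\[
D(t)=\sup\{\|\phi(s)-\phi(u)\|:s,u\in[t,\infty]\}.
\]
We write $x^{\otimes2}$ for the operator $y\mapsto\langle x,y\rangle x$, and $\|\cdot\|_\HS$, $\langle\cdot,\cdot\rangle_\HS$ for the Hilbert--Schmidt norm and inner product.

\section{Methodology}\label{sec:method}

\subsection{Construction of statistics}

A \emph{batch} is a subsample of size $N\ge1$ from one group. Order it as $X_{(1)}\le\dots\le X_{(N)}$, with deaths before censorings at tied times. Starting from $s_0=1$, put
\[
a_i=\frac{s_{i-1}}{N-i+1},\qquad W_i=\delta_{(i)}a_i,\qquad s_i=s_{i-1}-W_i .
\]
The $W_i$ are the Kaplan--Meier weights. The sequence $a_i$ is nondecreasing, and $a_{i+1}=a_i$ when $\delta_{(i)}=1$. The embedding of the batch is
\[
\hat\mu=\sum_{i=1}^NW_i\,\phi(X_{(i)})+s_N\,\phi(\infty).
\]

We keep the leftover mass $s_N$, whereas \citet{mmp} rescale the weights to sum to one. Rescaling loses some alternatives. If $P_0$, $P_1$ and $Q_0=Q_1$ are uniform on $[0,2]$, $[0,3]$ and $[0,1]$, both rescaled estimators tend to the uniform law on $[0,1]$. The limiting distance is then zero, so their consistency argument does not reach this pair.

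Assume $n_0,n_1\ge2$ and take two disjoint batches of size $N_j=\lfloor n_j/2\rfloor$ from group $j$. A prime marks quantities computed from the second batch. As in the cross-MMD of \citet{shekhar}, we estimate $\gamma$ by
\begin{equation}\label{eq:gamma}
\hat\gamma=\max\big\{0,\langle\hat\mu_0-\hat\mu_1,\hat\mu_0'-\hat\mu_1'\rangle\big\}^{1/2}.
\end{equation}

\subsection{The detection radius}

For a distribution $P$, write $F(t)=P([0,t])$, $S(t)=P([t,\infty])$ and $q(v)=\inf\{t:F(t)\ge v\}$. Put
\[
\bar\phi(v)=\frac1{1-v}\int_v^1\phi(q(u))\,du,\qquad \psi(v)=\phi(q(v))-\bar\phi(v).
\]
Thus $\psi(v)$ compares a death at the $v$-th quantile with the average survivor. A \emph{weight function} is a nondecreasing map $w:[0,\infty]\to(0,\infty]$. For such $w$, define
\begin{gather*}
\Sigma(P,w)=\int_0^1\{(1-v)\wedge w(q(v))\}\,\psi(v)^{\otimes2}\,dv,\qquad
b(P,w)=\sup_tD(t)\{S(t)\wedge w(t)\},\\
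r(P,w)=\|\Sigma(P,w)\|_\HS^{1/2}+b(P,w).
\end{gather*}
Let $G_j(t)=Q_j([t,\infty])$ and $w_j=1/(n_jG_j)$. The \emph{detection radius} at $P$ is
\begin{equation}\label{eq:radius}
r(P)=r(P,w_0\vee w_1).
\end{equation}
It is always finite and positive. The operator $\Sigma$ is the asymptotic covariance of Kaplan--Meier integrals \citep{stute,akritas}, damped where fewer than one subject is expected to be at risk. The term $b$ measures the shift of the embedding that can be produced by moving mass which the sample is likely to miss.

\subsection{Calibration under unequal censoring}\label{sec:calib}

We estimate the radius by substitution. In a batch, let $\iota(t)=\min\{N,1+\#\{i:X_i<t\}\}$ and
\[
\hat S(t)=s_{\iota(t)-1},\qquad \hat w(t)=a_{\iota(t)},\qquad
\hat\psi_i=\phi(X_{(i)})-\frac1{s_i}\Big\{\sum_{l>i}W_l\phi(X_{(l)})+s_N\phi(\infty)\Big\}\quad(i<N).
\]
For a weight function $w$, put
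\[
\hat\Sigma(w)=\sum_{i<N}W_i\{s_i\wedge w(X_{(i)})\}\,\hat\psi_i^{\otimes2},\qquad
\hat b(w)=\sup_tD(t)\{\hat S(t)\wedge w(t)\}.
\]
The two batches of group $j$ give
\[
\hat r_j(w)=\langle\hat\Sigma_j(w),\hat\Sigma_j'(w)\rangle_\HS^{1/4}+\hat b_j(w).
\]
These quantities can be computed from $K$ and $D$. Our test rejects $H_0$ when
\begin{equation}\label{eq:test}
\hat\gamma+\hat r_0(\hat w_0)+\hat r_1(\hat w_1)\;>\;\kappa\,\min_{j=0,1}\hat r_j(\hat w_0\vee\hat w_1).
\end{equation}

The right side combines the lifetimes of one group with the censoring of both. Under $H_0$, either choice of group gives the order of the noise. Under an alternative, one group may be so noisy that it hides the signal in $\hat\gamma$. The other two terms on the left turn that excess noise into evidence against $H_0$.

\subsection{Permutation tests}\label{sec:perm}

If $Q_0=Q_1$ and $n_0,n_1\ge4$, the constant $\kappa$ can be avoided. Compute \eqref{eq:gamma} with batches of size $N_j=\lfloor n_j/4\rfloor$. Let $\hat\gamma^\pi$ be its value after the pooled pairs $(X,\delta)$ have been rearranged by a permutation $\pi$. Reject $H_0$ if the proportion of permutations with $\hat\gamma^\pi\ge\hat\gamma$ is at most $\alpha$.

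\subsection{Selection of the horizon}\label{sec:horizon}

Suppose that $\phi$ is given on $[0,\infty)$ and is only bounded on bounded intervals. For $\tau<\infty$, define a bounded map into $\mathcal H\oplus\mathbb R$ by $\phi_\tau(t)=(\phi(t),0)$ for $t\le\tau$ and $\phi_\tau(t)=(0,1)$ for $t>\tau$.

If no horizon is prescribed and $n_0,n_1\ge4$, set aside the first $\lfloor(n_0\wedge n_1)/2\rfloor$ observations of each group. List their times as $\tau_1,\tau_2,\dots$, alternating between the groups. For each finite $\tau_k$, apply \eqref{eq:test} to the remaining data with the map $\phi_{\tau_k}$ at level $2^{-k}\alpha$. Reject if any of these tests rejects.

\section{Theory}\label{sec:theory}

The constants in this section depend only on their subscripts. In particular, they do not depend on $\phi$, $P_j$, $Q_j$ or $n_j$.

\begin{theorem}\label{thm:upper}
For all $\alpha,\beta\in(0,1)$ there are constants $\kappa_\alpha$ and $C_{\alpha,\beta}$ such that the following holds for all distributions $P_0,P_1,Q_0,Q_1$ and all $n_0,n_1\ge2$.
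\begin{enumerate}
\item[(i)] If $P_0=P_1$, the test \eqref{eq:test} with $\kappa=\kappa_\alpha$ rejects with probability at most $\alpha$.
\item[(ii)] It rejects with probability at least $1-\beta$ whenever
\[
\gamma(P_0,P_1)\ge C_{\alpha,\beta}\min\{r(P_0),r(P_1)\}.
\]
\item[(iii)] The interval $\hat\gamma\pm\kappa_\alpha\{\hat r_0(\hat w_0)+\hat r_1(\hat w_1)\}$ contains $\gamma(P_0,P_1)$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Because of the minimum in (ii), if one group has distribution $P$, the other may have any distribution at distance at least $C_{\alpha,\beta}\,r(P)$ from it. The next theorem shows that this is the best possible at each $P$.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Fix $P,Q_0,Q_1,n_0,n_1$, and let $\varphi$ be any test, possibly randomized and depending on all of them. Then there is a pair $(P_0,P_1)$, one member of which is $P$, such that
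\[
\gamma(P_0,P_1)\ge c_\eta\,r(P)\qquad\text{and}\qquad E_{P_0,P_1}\varphi\le E_{P,P}\,\varphi+\eta .
\]
\end{theorem}

Hence knowledge of the null and censoring distributions can improve the detection radius by a constant factor at most. Maximizing over $P$ gives the minimax rate.

\begin{corollary}\label{cor:global}
Let
\[
\rho^*=\sup_t\frac{D(t)}{\sqrt{1\vee\min\{n_0G_0(t),n_1G_1(t)\}}} .
\]
Then $\rho^*/4\le\sup_Pr(P)\le2\rho^*$. Consequently the test \eqref{eq:test} has power at least $1-\beta$ whenever $\gamma\ge2C_{\alpha,\beta}\rho^*$, while every test of level $\alpha$ has power at most $\alpha+\eta$ at some pair with $\gamma\ge c_\eta\rho^*/5$.
\end{corollary}

\begin{corollary}\label{cor:cons}
The test of Section \ref{sec:horizon} has level $\alpha$ for all distributions and sample sizes. If $F_0(t)\ne F_1(t)$ at some $t$ with $G_0(t)G_1(t)>0$, its power tends to one as $n_0\wedge n_1\to\infty$. If there is no such $t$, the data have the same distribution as under some null pair.
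\end{corollary}

Corollary \ref{cor:cons} covers every alternative in Theorem 1 of \citet{mmp}. Under either of their support conditions, their continuous alternatives differ at a time before follow-up ends in either group.

\begin{theorem}\label{thm:perm}
Let $Q_0=Q_1$ and $\bar P=(n_0P_0+n_1P_1)/(n_0+n_1)$. The permutation test of Section \ref{sec:perm} has level $\alpha$. It has power at least $1-\beta$ whenever
\[
\gamma(P_0,P_1)\ge C'_{\alpha,\beta}\max\{r(P_0),r(P_1),r(\bar P)\}.
\]
In particular, it attains the minimax rate $\rho^*$.
\end{theorem}

\section{Examples}\label{sec:ex}

We take $n_0=n_1=n$. In this section the constants in $\asymp$ may depend on the model.

\paragraph{Exponential lifetimes and censoring.}
Let $K$ be a fixed Gaussian or Laplacian kernel, with $\phi(\infty)=0$. Let $P$ be exponential with rate one, and let $Q_0,Q_1$ be exponential, the larger of their rates being $\theta>0$. Here $\rho^*\asymp1$, so a worst-case analysis says nothing about $P$.

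Since $D(t)\asymp1$ for finite $t$, we have $b\asymp n^{-1/(1+\theta)}$. By lack of memory, $\langle\psi(F(s)),\psi(F(t))\rangle=k(s-t)$, where $k$ is bounded, continuous and integrable, and $k(0)>0$. With $f(t)=\min\{e^{-2t},e^{(\theta-1)t}/n\}$,
\[
\|\Sigma\|_\HS^2=\int_0^\infty\!\!\int_0^\infty f(s)f(t)\,k(s-t)^2\,ds\,dt\asymp\int_0^\infty f(t)^2dt .
\]
The upper bound is Young's inequality. The lower bound comes from a strip around the diagonal, since $\log f$ is Lipschitz uniformly in $n$. Therefore
\[
r(P)\asymp
\begin{cases}
n^{-1/2},&\theta<1,\\
n^{-1/2}(\log n)^{1/4},&\theta=1,\\
n^{-1/(1+\theta)},&\theta>1 .
\end{cases}
\]
The parametric rate is lost exactly when the censoring probability in one group reaches one half. The test \eqref{eq:test} attains all three rates without knowing $\theta$.

\paragraph{A finite end of follow-up.}
Use $\phi(t\wedge\tau)$, and suppose that $(G_0\wedge G_1)(t)\asymp(\tau-t)^\theta$ on $[0,\tau]$. For the energy distance of order $p$ we have $D(t)=(\tau-t)^{p/2}$ on this interval, so
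\[
\rho^*\asymp n^{-\min\{1/2,\;p/(2\theta)\}} .
\]
The Laplacian and Gaussian kernels behave as $p=1$ and $p=2$. Under uniform censoring on $[0,\tau]$, the parametric rate holds if and only if $p\ge1$.

\section{Final remarks}\label{sec:final}

We have found the detection radius of the censored two-sample problem in energy distance and MMD at each null distribution, together with a test that attains it. The results are sharp only up to constants. The value of $\kappa_\alpha$ that can be extracted from our proof is very conservative, and we make no claim about the numerical performance of \eqref{eq:test}. The permutation test needs no such constant, but it requires equal censoring and its guarantee involves a maximum of radii. We leave open whether a resampling calibration can have all the properties in Theorem \ref{thm:upper}.

\appendix
\numberwithin{equation}{section}
\section{Theoretical results}\label{app}

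\subsection{Preliminaries}

For nonnegative random variables, $U\lp U'$ means that for every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, with $\Pr(U>CU')\le\varepsilon$. We write $U\ap U'$ if this holds in both directions. The relation is transitive and is preserved by sums and minima of two terms.

The symbol $\preceq$ denotes the order of self-adjoint operators. On positive operators, $\|\cdot\|_{\rm op}\le\|\cdot\|_\HS\le\tr$, and $\langle\cdot,\cdot\rangle_\HS$ is nonnegative and monotone in each argument. Also $(x+y)^{\otimes2}\preceq2x^{\otimes2}+2y^{\otimes2}$.

\begin{lemma}\label{lem:basic}
Let $w,w'$ be weight functions. Put $\omega(v)=(1-v)\wedge w(q(v))$ and $b=b(P,w)$.
\begin{enumerate}
\item[(a)] If $w\le Aw'$ with $A\ge1$, then $r(P,w)\le Ar(P,w')$ and $\hat r_j(w)\le A\hat r_j(w')$. Moreover $r(P,w\vee w')\le r(P,w)+r(P,w')$. Both $\Sigma(P,w)$ and $b(P,w)$ depend on $w$ only through $S\wedge w$.
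\item[(b)] $\|\psi(v)\|\le D(q(v))$ and $\omega(v)D(q(v))\le b$.
\item[(c)] For $H\ge1$, the set $I_H=\{v\in(0,1):1-v>Hw(q(v))\}$ is an initial interval, possibly empty. With $\Sigma_H=\int_{I_H}w(q(v))\psi(v)^{\otimes2}dv$,
\[
\int_{I_H}\frac{w(q(v))}{(1-v)^2}\,dv\le\frac1H,\qquad \tr\{\Sigma(P,w)-\Sigma_H\}\le H^2b^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definitions and $1-v\le S(q(v))$. If $u\in I_H$, the first integral in (c), taken over $(0,u)$, is at most $w(q(u))/(1-u)\le1/H$. If $u\notin I_H$, then $1-u\le H\omega(u)$, so
\[
\int_u^1\omega\|\psi\|^2dv\le(1-u)^2D(q(u))^2\le H^2b^2.
\]
In both bounds, let $u$ tend to the right endpoint of $I_H$.
\end{proof}

\subsection{A single batch}\label{app:batch}

Consider a batch of size $N$ with lifetime distribution $P$ and $G(t)=\Pr(C\ge t)$. Put
\[
w^\circ=\frac1{NG},\qquad \bar w(t)=\sup_{s\le t}\{S(s)\wedge w^\circ(s)\}.
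\]
Then $\bar w$ is a weight function, and by the monotonicity of $w^\circ$ and $D$,
\begin{equation}\label{eq:wbar}
\bar w\le w^\circ,\qquad S\wedge\bar w=S\wedge w^\circ,\qquad \sup_tD(t)\bar w(t)=b(P,w^\circ).
\end{equation}

To handle atoms we pass to the quantile scale. Write $T_i=q(V_i)$ with independent uniform variables $V_i$, and let $X_i^*=V_i\wedge F(C_i)$. Then $\delta_i=1\{V_i\le F(C_i)\}$. Almost surely the $V_i$ are distinct, differ from all $F(C_l)$, and avoid the countably many levels at which $F$ is flat. Order tied deaths by their $V_i$, which does not change any statistic. The $X^*_{(i)}$ are then nondecreasing. Let $\zeta=X^*_{(N)}<1$ and
\[
Y(v)=\#\{i:X_i^*\ge v\},\qquad \cN(v)=\sum_i\delta_i1\{V_i\le v\},\qquad
\KM(v)=\prod_{u\le v}\Big(1-\frac{\Delta\cN(u)}{Y(u)}\Big),
\]
with $0/0=0$ and $\KM(0-)=1$. Use the filtration $(\mathcal F_v)$ generated by all the $C_i$ and by the indicators $1\{V_i\le u\}$, $u\le v$. Then $M(v)=\cN(v)-\int_0^vY(u)(1-u)^{-1}du$ is a martingale with predictable variation $\int_0^vY(u)(1-u)^{-1}du$.

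The two scales are related by
\begin{equation}\label{eq:scales}
\hat S(t)=\KM\big((F(t-)\wedge\zeta)-\big),\qquad \frac{\KM(v-)}{Y(v)}=\hat w(q(v))\quad(0<v\le\zeta).
\end{equation}
For the first identity, note that $T_i<t$ if and only if $V_i<F(t-)$. Also $F(t-)\le\zeta$ when $t\le X_{(N)}$, and $F(t-)\ge\zeta$ otherwise. For the second, the set $\{i:X_i^*<v\}$ consists of $\{i:X_i<q(v)\}$ and some deaths at $q(v)$, and $a_i$ does not change across deaths.

The next lemma is a variant of the linear bounds of \citet{gill} that extends beyond the last observation.

\begin{lemma}\label{lem:good}
For every $\varepsilon>0$ there is $A\ge1$, depending only on $\varepsilon$, such that the following hold on an event $\cE$ of probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(a)] $(1-v)/A\le\KM(v-)\le A(1-v)$ for $v\le\zeta$. Hence $\hat S\ge S/A$ everywhere and $\hat S\le AS$ on $[0,X_{(N)}]$.
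\item[(b)] $\bar w/A\le\hat w\le A\bar w$ on $[0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stopped at $\zeta$, the processes $\KM(v)/(1-v)$ and $(1-v)\prod_{u\le v}(1+\Delta\cN(u)/Y(u))$ solve $dL=-L_-dM/Y$ and $dL=L_-dM/Y$. They are nonnegative local martingales starting at one, so each exceeds $x$ with probability at most $1/x$. Deaths before $\zeta$ have distinct values $Y\ge2$. For $v<\zeta$ the product of the two processes is therefore at least $\prod_{y\ge2}(1-y^{-2})=1/2$. With \eqref{eq:scales}, this proves (a) with probability $1-\varepsilon/2$ and some constant $B$.

Let $y(t)=\#\{i:X_i\ge t\}$, whose mean is $h(t)=NS(t)G(t)$. We use the linear bounds for the uniform empirical distribution function $\mathbb G_N$ \citep[Chapter 10]{sw}. They state that, with probability $1-\varepsilon/2$ and for a constant $B$ depending only on $\varepsilon$, $\mathbb G_N(u)\le Bu$ for all $u$, and $\mathbb G_N(u)\ge u/B$ whenever $\mathbb G_N(u)>0$. After a quantile transformation they give
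\[
y(t)\le Bh(t),\qquad h(t)\le B\{y(t)+1\}\qquad\text{for all }t .
\]
We take the same $B\ge1$ in both steps, and put $A=2B^2$ and $x=X_{(N)}$.

For $t\le x$ we have $y(t)\ge1$ and $\hat w(t)=\hat S(t)/y(t)$. Thus $w^\circ/A\le\hat w\le A(S\wedge w^\circ)$ on $[0,x]$. For $t>x$ we have $\hat w(t)=\hat S(t)\ge S(t)/B$. Since $\hat w$ is nondecreasing, the lower bound in (b) follows.

It remains to prove the upper bound for $t>x$. If the last observation is a death, so are all those tied with it, and $\hat w(t)=\hat w(x)\le A\bar w(t)$. If it is censored, then $\zeta=F(x)$ and $\hat w(t)\le BS(x+)$. For $x<s\le t$ we have $h(s)\le B$, so $S(s)\le B\{S(s)\wedge w^\circ(s)\}\le B\bar w(t)$. Now let $s\downarrow x$.
\end{proof}

\begin{lemma}\label{lem:mart}
With $A$ and $\cE$ as in Lemma \ref{lem:good}, there are an $\mathcal H$-valued martingale $\xi$ on $[0,1]$ with $\xi(0)=0$ and a random vector $R$ such that $\|R\|\le Ab(P,w^\circ)$ and
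\begin{equation}\label{eq:cov}
E\big[\{\xi(1)-\xi(\varrho)\}^{\otimes2}\mid\mathcal F_\varrho\big]\preceq A^2\,\Sigma(P,w^\circ)
\end{equation}
for every stopping time $\varrho$. On $\cE$, and for every death of rank $i<N$,
\begin{equation}\label{eq:repr}
\hat\mu-\mu(P)=\xi(1)+R,\qquad s_i\{\psi(V_{(i)})-\hat\psi_i\}=\xi(1)-\xi(V_{(i)})+R .
\end{equation}
\end{lemma}

\begin{proof}
For $v\le\zeta$, complete the Kaplan--Meier estimator by the true conditional distribution:
\[
\tilde\mu(v)=\sum_{i:X^*_{(i)}\le v}W_i\phi(X_{(i)})+\KM(v)\bar\phi(v).
\]
Then $\tilde\mu(0)=\mu(P)$. Since $d\bar\phi=-\psi\,dv/(1-v)$, the product rule gives $d\tilde\mu=\psi\,\KM_-\,dM/Y$.

Let $J(v)$ be the predictable indicator that $Y(v)\ge1$, $\KM(v-)\le A(1-v)$ and $\KM(v-)/Y(v)\le Aw^\circ(q(v))$. Put $\xi(v)=\int_0^vJ\psi\,\KM_-\,dM/Y$. Its predictable covariation has density
\[
\frac{J(v)\KM(v-)^2}{Y(v)(1-v)}\,\psi(v)^{\otimes2}\preceq A^2\{(1-v)\wedge w^\circ(q(v))\}\,\psi(v)^{\otimes2},
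\]
which proves \eqref{eq:cov}. On $\cE$ we have $J=1$ on $(0,\zeta]$, by \eqref{eq:wbar}, \eqref{eq:scales} and Lemma \ref{lem:good}. Hence $\tilde\mu(v)=\mu(P)+\xi(v)$ there, and $\xi(1)=\xi(\zeta)$.

Let $R=1_\cE\{\hat\mu-\tilde\mu(\zeta)\}=1_\cE\,s_N\{\phi(\infty)-\bar\phi(\zeta)\}$. If $s_N>0$, the last observation is censored, $s_N=a_N$, and $\bar\phi(\zeta)$ is an average of $\phi$ over $(X_{(N)},\infty]$. Therefore
\[
\|R\|\le1_\cE\sup_{t>X_{(N)}}D(t)\hat w(t)\le Ab(P,w^\circ).
\]
Finally, $\hat\mu-\tilde\mu(V_{(i)})=s_i\{\psi(V_{(i)})-\hat\psi_i\}$ by the definitions, which gives \eqref{eq:repr}.
\end{proof}

\subsection{Estimation of the distance and of the radius}

Write $w_j^\circ$ and $\bar w_j$ for the functions of Section \ref{app:batch} in group $j$. Both of our choices of $N_j$ satisfy $w_j\le w_j^\circ\le7w_j$.

\begin{proposition}\label{prop:gamma}
$|\hat\gamma-\gamma(P_0,P_1)|\lp r(P_0,w_0)+r(P_1,w_1)$.
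\end{proposition}

\begin{proof}
Call the right side $\rho$, and let $d=\mu(P_0)-\mu(P_1)$. Apply Lemma \ref{lem:mart} to the four batches. Put $e=\xi_0(1)+R_0-\xi_1(1)-R_1$, and let $e'$ be its independent copy from the second batches. Then $\|Ee^{\otimes2}\|_\HS\le CA^2\rho^2$ for an absolute constant $C$. It follows that
\[
E\langle d,e\rangle^2\le CA^2\gamma^2\rho^2,\qquad E\langle e,e'\rangle^2=\|Ee^{\otimes2}\|_\HS^2\le C^2A^4\rho^4 .
\]
With probability at least $1-4\varepsilon$, the inner product in \eqref{eq:gamma} equals $\langle d+e,d+e'\rangle$. Hence $|\hat\gamma^2-\gamma^2|\lp\gamma\rho+\rho^2$. If $\gamma\ge\rho$, use $|\hat\gamma-\gamma|\le|\hat\gamma^2-\gamma^2|/\gamma$. Otherwise use $|\hat\gamma-\gamma|\le|\hat\gamma^2-\gamma^2|^{1/2}$.
\end{proof}

The next result is the main step. It shows that a group can estimate the radius that it would have under any heavier censoring.

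\begin{proposition}\label{prop:radius}
For every deterministic weight function $w\ge\bar w_j$, we have $\hat r_j(w)\ap r(P_j,w)$.
\end{proposition}

\begin{proof}
Drop the index $j$ and the arguments $P$ and $w$. By \eqref{eq:wbar} and Lemma \ref{lem:basic}(a), $\Sigma(P,w^\circ)\preceq\Sigma$ and $b(P,w^\circ)\le b$. Fix $\varepsilon$, and let $A$, $\cE$ and $\cE'$ be given by Lemma \ref{lem:good} for the two batches. We write $C_A$ for constants depending only on $A$.

\emph{Step 1: the term $\hat b$.} On $\cE$ we have
\begin{equation}\label{eq:bhat}
b/A\le\hat b\le Ab .
\end{equation}
Lemma \ref{lem:good}(a) gives the lower bound, and also the upper bound for $t\le X_{(N)}$. For later $t$, we have $D(t)\hat S(t)=D(t)\hat w(t)\le Ab$ by Lemma \ref{lem:good}(b) and \eqref{eq:wbar}.

\emph{Step 2: comparison with a sum of independent terms.} Fix $H\ge1$. For $v\in I_H$ we have $\bar w(q(v))\le w(q(v))<S(q(v))$, so \eqref{eq:wbar} gives $\bar w(q(v))=w^\circ(q(v))$. Put
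\[
\lambda(v)=w^\circ(q(v))\,w(q(v))\ \text{ on }I_H,\qquad\lambda=0\ \text{ elsewhere},
\]
and
\[
z_i=\delta_i\lambda(V_i)^{1/2}\psi(V_i),\qquad \tilde\Sigma=\sum_{i=1}^Nz_i^{\otimes2}.
\]
The $z_i$ are independent and identically distributed, and $\|z_i\|\le b$ by Lemma \ref{lem:basic}(b). Since $E\,d\cN(v)=dv/w^\circ(q(v))$, we have $E\tilde\Sigma=\Sigma_H$.

On $\cE$, a death of rank $i<N$ satisfies $W_i=\hat w(X_{(i)})$ and $s_i\ge(1-V_{(i)})/A$. If moreover $V_{(i)}\in I_H$, then
\begin{equation}\label{eq:coef}
A^{-2}\lambda(V_{(i)})\le W_i\{s_i\wedge w(X_{(i)})\}\le A\lambda(V_{(i)}).
\end{equation}
Set $\hat\psi_N=0$ and define the error operator
\[
\Xi=1_\cE\sum_{i=1}^N\delta_{(i)}\lambda(V_{(i)})\{\psi(V_{(i)})-\hat\psi_i\}^{\otimes2}.
\]
Its last term has trace at most $b^2$. By \eqref{eq:repr}, the sum of the other terms is dominated by
\[
2A^2\sum_{i=1}^N\frac{\delta_i\lambda(V_i)}{(1-V_i)^2}\Big[\{\xi(1)-\xi(V_i)\}^{\otimes2}+R^{\otimes2}\Big].
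\]
Each $V_i$ is a stopping time, and the $i$-th coefficient is $\mathcal F_{V_i}$-measurable. The expected sum of the coefficients is $\int_{I_H}w(q(v))(1-v)^{-2}dv\le1/H$. Using \eqref{eq:cov} for $\xi$ and the trace for $R$, we obtain
\begin{equation}\label{eq:err}
\|E\Xi\|_\HS\le2A^4r^2/H+b^2 .
\end{equation}

\emph{Step 3: the upper bound.} Take $H=1$ and work on $\cE$. By \eqref{eq:coef}, the terms of $\hat\Sigma$ with $V_{(i)}\in I_1$ sum to at most $2A(\tilde\Sigma+\Xi)$. If there are other deaths, let $l$ be the smallest of their ranks. Since $\|\hat\psi_i\|\le D(X_{(i)})$, their terms have total trace at most
\[
s_{l-1}^2D(X_{(l)})^2\le A^2(1-V_{(l)})^2D(q(V_{(l)}))^2\le A^2b^2,
\]
because $\omega(v)=1-v$ outside $I_1$. With \eqref{eq:err}, this gives
\begin{equation}\label{eq:up}
\|E(1_\cE\hat\Sigma)\|_\HS\le C_Ar^2 .
\end{equation}
By independence, $E[1_{\cE\cap\cE'}\langle\hat\Sigma,\hat\Sigma'\rangle_\HS]\le C_Ar^4$. Markov's inequality and \eqref{eq:bhat} now show that $\hat r\lp r$.

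\emph{Step 4: the lower bound.} We will choose $H$, and then a number $L$, both depending only on $\varepsilon$. If $r\le Lb$, then $r\le AL\hat r$ on $\cE$ by \eqref{eq:bhat}. So assume $r>Lb$. For $L$ large in terms of $H$, Lemma \ref{lem:basic}(c) gives
\[
m:=\|\Sigma_H\|_\HS\ge(r-b)^2-H^2b^2\ge r^2/2 .
\]
The variable $\langle\tilde\Sigma,\tilde\Sigma'\rangle_\HS=\sum_{i,l}\langle z_i,z_l'\rangle^2$ has mean $m^2$. Only terms that share an index are correlated, so its variance is at most
\[
2N\,E\langle z_1,\Sigma_Hz_1\rangle^2+N^2E\langle z_1,z_1'\rangle^4\le2b^2m^3+b^4m^2 .
\]
For large $L$, Chebyshev's inequality shows that $\langle\tilde\Sigma,\tilde\Sigma'\rangle_\HS\ge m^2/2\ge r^4/8$ with probability at least $1-\varepsilon$.

On $\cE$, \eqref{eq:coef} gives $\tilde\Sigma\preceq2A^2\hat\Sigma+2\Xi$. Applying this to each batch in turn, we find that on $\cE\cap\cE'$
\[
\langle\tilde\Sigma,\tilde\Sigma'\rangle_\HS\le4A^4\langle\hat\Sigma,\hat\Sigma'\rangle_\HS+4A^2\langle1_\cE\hat\Sigma,\Xi'\rangle_\HS+2\langle\Xi,\tilde\Sigma'\rangle_\HS .
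\]
The last two terms are nonnegative. By independence, \eqref{eq:err} and \eqref{eq:up}, their sum has mean at most $C_Ar^4(H^{-1}+L^{-2})$. For large $H$ and $L$, this sum is at most $r^4/16$ with probability at least $1-\varepsilon$. Therefore $\hat r^4\ge r^4/(64A^4)$ with probability at least $1-4\varepsilon$.
\end{proof}

\subsection{Level and power}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:good}(b) and Lemma \ref{lem:basic}(a), replacing each $\hat w_k$ by $\bar w_k$ inside $\hat r_j$ changes its value by a factor $\ap1$. This comparison holds for each sample point, so it needs no independence. Proposition \ref{prop:radius} and \eqref{eq:wbar} then give
\begin{equation}\label{eq:two}
\hat r_j(\hat w_j)\ap r(P_j,w_j),\qquad
\hat r_j(\hat w_0\vee\hat w_1)\ap r(P_j,\bar w_0\vee\bar w_1)\le7r(P_j).
\end{equation}
The first relation and Proposition \ref{prop:gamma} show that
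\begin{equation}\label{eq:ci}
|\hat\gamma-\gamma|\lp\hat r_0(\hat w_0)+\hat r_1(\hat w_1).
\end{equation}

Let $U$ be the left side of \eqref{eq:test}, and $U'$ the minimum on its right side. Suppose that $P_0=P_1=P$. Then $U\lp r(P)$ by \eqref{eq:two} and \eqref{eq:ci}. Both $\bar w_0$ and $\bar w_1$ are now built from the same $S$, so $S\wedge(\bar w_0\vee\bar w_1)=S\wedge(w_0^\circ\vee w_1^\circ)$. Hence $r(P,\bar w_0\vee\bar w_1)\ge r(P)$, and \eqref{eq:two} gives $r(P)\lp U'$. Thus $U\lp U'$ under $H_0$. This and \eqref{eq:ci} prove (i) and (iii) for a suitable $\kappa_\alpha$.

For arbitrary $P_0,P_1$, we have $\gamma\lp U$ by \eqref{eq:ci} and $U'\lp\min_jr(P_j)$ by \eqref{eq:two}. So there is $C_\beta$ such that $\gamma\le C_\beta U$ and $U'\le C_\beta\min_jr(P_j)$ with probability at least $1-\beta$. On this event the test rejects if $\gamma\ge2\kappa_\alpha C_\beta^2\min_jr(P_j)$, which proves (ii).
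\end{proof}

\subsection{The lower bound}

We use the second moment method \citep{ingster} and the correspondence between density scores and hazard scores of \citet{efron}. We also use three facts about a standard Gaussian vector $g$ in finite dimension:
\begin{itemize}
\item if $f$ is smooth, then $\operatorname{Var}f(g)\le E\|\nabla f(g)\|^2$;
\item if $f$ is $1$-Lipschitz, then $\Pr\{f(g)\ge Ef(g)+u\}\le e^{-u^2/2}$ for $u\ge0$;
\item if $f$ is smooth and Lipschitz, then $Ee^{f(g)-Ef(g)}\le E\exp(\pi^2\|\nabla f(g)\|^2/8)$.
\end{itemize}
The first two are the Poincar\'e and concentration inequalities \citep{blm}. The third is the Maurey--Pisier inequality \citep{pisier}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:basic}(a), there is a group $j$ with $r(P,w_j)\ge r(P)/2$. We keep the other group at $P$ and drop the index $j$. Write $b=b(P,w)$ and $\sigma^2=\|\Sigma(P,w)\|_\HS$. Below, $c$ and $C$ are absolute constants.

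Given $0<\varepsilon\le1/385$, we construct a prior on distributions $P'$ with $\gamma(P,P')\ge c\varepsilon(\sigma+b)$. The resulting mixture law of the sample will be within total variation distance $C\varepsilon$ of its law under $P$. The average power of $\varphi$ is then at most $E_{P,P}\varphi+C\varepsilon$, and the theorem follows by choosing $\varepsilon$ small.

\emph{Case 1: $\sigma\le3b$.} Choose $t$ with $D(t)\{S(t)\wedge w(t)\}\ge b/2$. Choose $u\ge t$ such that $\phi(u)$ is at distance at least $D(t)/3$ from $E[\phi(T)\mid T\ge t]$. Let $\theta=\varepsilon\{S(t)\wedge w(t)\}$. Define $P'$ by replacing a lifetime $T\ge t$ by $u$ with probability $\theta/S(t)$. Then $\gamma(P,P')\ge\theta D(t)/3\ge\varepsilon b/6$. A replacement affects the observation only if the censoring time is at least $t$. Hence the sample changes with probability at most $n\theta G(t)\le\varepsilon$.

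\emph{Case 2: $\sigma>3b$.} By Lemma \ref{lem:basic}(c) with $H=1$, $\|\Sigma_1\|_\HS\ge8\sigma^2/9$. Choose an orthogonal projection $\Pi$ of finite rank with $\varsigma^2:=\|\Pi\Sigma_1\Pi\|_\HS\ge\sigma^2/4$. On $I_1$ put
\[
x(v)=\frac{w(q(v))\,\Pi\psi(v)}{\varsigma},\qquad \nu(dv)=\frac{dv}{w(q(v))}=nG(q(v))\,dv,
\]
and let both vanish elsewhere. Then $\|x(v)\|\le b/\varsigma\le1$, and $\mathsf B=\int x^{\otimes2}d\nu$ satisfies
\[
\iint\langle x(u),x(v)\rangle^2\,\nu(du)\,\nu(dv)=\|\mathsf B\|_\HS^2=1 .
\]
Let $g$ be standard Gaussian in the range of $\Pi$, and let $f_g(v)=\sin\langle x(v),g\rangle$. This process is centred, with covariance
\[
k(u,v)=e^{-(\|x(u)\|^2+\|x(v)\|^2)/2}\sinh\langle x(u),x(v)\rangle .
\]
Since $|y|\le\sinh|y|\le|y|e^{|y|}$,
\begin{equation}\label{eq:k}
|k(u,v)|\le|\langle x(u),x(v)\rangle|,\qquad \langle x(u),x(v)\rangle\,k(u,v)\ge e^{-1}\langle x(u),x(v)\rangle^2 .
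\end{equation}

\emph{Separation.} For a measurable function $h$ with $|h|\le1$, let $\Psi_h(g)=\|\int hf_g\,x\,d\nu\|$. The Jacobian of $g\mapsto\int hf_g\,x\,d\nu$ is symmetric and lies between $-\mathsf B$ and $\mathsf B$. So $\Psi_h$ is $1$-Lipschitz. By \eqref{eq:k}, $E\Psi_h^2\le1$ and $E\Psi_1^2\ge1/e$. Gaussian concentration gives
\begin{equation}\label{eq:exp}
E\exp(\Psi_h^2/8)\le C .
\end{equation}
The Poincar\'e inequality gives $\operatorname{Var}(\Psi_1^2)\le4E\Psi_1^2$. By the Paley--Zygmund inequality,
\[
\Pr(\Psi_1\ge2/5)\ge\Pr(\Psi_1^2\ge E\Psi_1^2/2)\ge\frac1{4(1+4e)}\ge\frac1{48}.
\]

\emph{Positivity.} Let $\Phi_g(v)=\int_0^vf_g(u)(1-u)^{-1}du$. Let $1-s_*$ be the right endpoint of $I_1$. Then $s_*>0$ and $w(q(v))\le s_*$ on $I_1$. Split $I_1$ into the intervals
\[
B_l=I_1\cap\{v:2^ls_*\le1-v<2^{l+1}s_*\},\qquad l\ge0.
\]
By \eqref{eq:k}, the operator on $L^2(\nu)$ with kernel $k$ has norm at most one. Therefore
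\[
E\Big(\int_{B_l}\frac{f_g(v)}{1-v}\,dv\Big)^2\le\int_{B_l}\frac{w(q(v))}{(1-v)^2}\,dv\le2^{-l-1}.
\]
Any part of a single $B_l$ contributes at most $\log2$ to $|\Phi_g|$. So $E\sup_v|\Phi_g(v)|\le\log2+\sum_l2^{-(l+1)/2}<4$. By Markov's inequality, the set
\[
\mathcal G=\{g:\Psi_1(g)\ge2/5,\ \sup_v|\Phi_g(v)|\le384\}
\]
has probability at least $1/96$. It is invariant under $g\mapsto-g$.

By Fubini's theorem, $\int_u^1(f_g-\Phi_g)\,dv=-(1-u)\Phi_g(u)$ for $0\le u<1$. Hence, for $g\in\mathcal G$, the function $1+\varepsilon(f_g-\Phi_g)$ is a probability density on $(0,1)$. Let $P_g$ be the law of $q(V)$ when $V$ has this density. Fubini's theorem also gives $\mu(P_g)-\mu(P)=\varepsilon\int f_g\psi\,dv$. Projecting by $\Pi$,
\[
\gamma(P,P_g)\ge\varepsilon\varsigma\Psi_1(g)\ge\varepsilon\sigma/5 .
\]
Our prior is the law of $P_g$ given $g\in\mathcal G$.

\emph{Indistinguishability.} Reveal $V_i$ for every death, which can only increase the total variation distance. By the first Fubini identity, the likelihood ratio of subject $i$ is
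\[
1+\varepsilon\{\delta_if_g(X_i^*)-\Phi_g(X_i^*)\}=1+\varepsilon\int f_g\,dM_i,
\]
where $M_i$ is the contribution of that subject to $M$. Under $P$, the product of two such ratios has mean $1+\varepsilon^2\Omega/n$, where $\Omega=\int f_gf_{g'}\,d\nu$. This mean is nonnegative for $g,g'\in\mathcal G$. Take $g,g'$ independent. By the symmetry of $\mathcal G$, the chi-square divergence of the mixture satisfies
\[
\chi^2\le E[e^{\varepsilon^2\Omega}-1\mid g,g'\in\mathcal G]
=E[\cosh(\varepsilon^2\Omega)-1\mid g,g'\in\mathcal G]
\le96^2\,E[\cosh(\varepsilon^2\Omega)-1].
\]
Given $g'$, the variable $\Omega$ is centred, and $\|\nabla_g\Omega\|=\Psi_h(g')$ with $h=\cos\langle x,g\rangle$. Apply the Maurey--Pisier inequality in $g$, and then \eqref{eq:exp} in $g'$ for fixed $g$. This gives $E\cosh(\Omega/\pi)\le C$. Finally, $\cosh(\lambda y)-1\le\lambda^2\cosh y$ for $0\le\lambda\le1$. With $\lambda=\pi\varepsilon^2$ we get $\chi^2\le C\varepsilon^4$. The total variation distance is at most $\sqrt{\chi^2}\le C\varepsilon^2$.
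\end{proof}

\subsection{Worst-case rate and consistency against all alternatives}

\begin{proof}[Proof of Corollary \ref{cor:global}]
With $w=w_0\vee w_1$, we have $\rho^*=\sup_tD(t)\{1\wedge w(t)\}^{1/2}$. Hence $\tr\Sigma(P,w)\le(\rho^*)^2$ and $b(P,w)\le\rho^*$ for every $P$.

Conversely, let $t\le s<u$, and let $P$ give mass $1/2$ to each of $s$ and $u$. Then $\psi(v)=\{\phi(s)-\phi(u)\}/\{2(1-v)\}$ for $v\le1/2$, and $\psi(v)=0$ otherwise. So $\Sigma(P,w)$ has rank at most one, and
\[
\|\Sigma(P,w)\|_\HS\ge\|\phi(s)-\phi(u)\|^2\{1\wedge w(t)\}/16 .
\]
Take the supremum over $t,s,u$, and apply Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cons}]
For the level, condition on the observations set aside and use Theorem \ref{thm:upper}(i) with a union bound.

Suppose that $F_0(t)\ne F_1(t)$ and $G_0(t)G_1(t)>0$. Let $\mathcal A=\{s\le t:F_0(s)\ne F_1(s)\}$. Let $t_0$ be the largest support point of the restriction of $P_0+P_1$ to $[0,t]$. Then $t_0\in\mathcal A$. Either $t_0$ is an atom, or $F_0-F_1$ is continuous at $t_0$ and $\mathcal A$ contains a left neighbourhood of it. In both cases $(P_0+P_1)(\mathcal A)>0$. So in at least one group, an observed time falls in $\mathcal A$ with positive probability.

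Realize the times set aside as the initial part of an infinite sequence that is independent of the remaining data. Almost surely some $\tau_k$ belongs to $\mathcal A$. For the map $\phi_{\tau_k}$ we have $\gamma\ge|F_0(\tau_k)-F_1(\tau_k)|>0$. Also $\rho^*\to0$, since $D$ vanishes after $\tau_k$ and $G_j(\tau_k)>0$. By Corollary \ref{cor:global}, the conditional power of the $k$-th test tends to one. Dominated convergence gives the second claim.

For the last claim, the intervals $\{t:G_j(t)>0\}$ are nested. Say that the one for $j=0$ is the smaller. The law of the data in group $0$ depends on $P_0$ only through the values of $F_0$ on this interval. If $F_0=F_1$ there, then $(P_0,P_1)$ and $(P_1,P_1)$ give the same law of the data.
\end{proof}

\subsection{The permutation test}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
The level follows from exchangeability. For the power, we compare sampling with and without replacement, as do \citet{chung}. Let $n=n_0+n_1$ and $\theta=n_0/n$, and let $\pi$ be uniform. The statistic $\hat\gamma^\pi$ uses $k\le n/2$ observations, whose original group labels are drawn without replacement. A given sequence of labels with $l$ zeros has probability
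\[
\theta^l(1-\theta)^{k-l}\;\frac{\Pr\{\mathrm{Bin}(n-k,\theta)=n_0-l\}}{\Pr\{\mathrm{Bin}(n,\theta)=n_0\}} .
\]
By Stirling's formula, the numerator is at most $C\{n\theta(1-\theta)\}^{-1/2}$ and the denominator is at least $c\{n\theta(1-\theta)\}^{-1/2}$, for absolute constants $c,C$. Since $Q_0=Q_1$, the joint law of these $k$ observations is thus at most $C/c$ times that of an independent censored sample from $\bar P$. Proposition \ref{prop:gamma}, applied to $(\bar P,\bar P)$, gives $\hat\gamma^\pi\lp r(\bar P)$.

For large $C'_{\alpha,\beta}$ we therefore have $\Pr(\hat\gamma^\pi\ge\gamma/2)\le\alpha\beta/2$. By Markov's inequality, the conditional probability of this event given the data exceeds $\alpha$ with probability at most $\beta/2$. By Proposition \ref{prop:gamma}, also $\Pr(\hat\gamma<\gamma/2)\le\beta/2$. Outside these two events the test rejects.
\end{proof}

\end{document}
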